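# Newton Steps in Nearly Cubic Time for Weighted Logarithmic and Operator Relative Entropy Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brinkhuis, Luo and Zhang proposed the barrier $-\langle W,\log X\rangle$ for defining weighted centers in semidefinite programming. For noncommuting matrices of order $n$, a direct solution of its Newton equation costs $O(n^6)$ operations. We prove that, for every $W\succ0$, the Hessian is within a factor $(1+\log\kappa(X))^2$ of an explicit scaled Lyapunov operator, where $\kappa$ denotes the condition number. In exact arithmetic, the Newton equation can therefore be solved to accuracy $\epsilon$ in $O(n^3(1+\log\kappa(X))\log(1/\epsilon))$ operations. We then obtain deterministic cubic bounds, up to logarithms of the accuracy and of two condition measures, for the standard barriers of the operator relative entropy and of the weighted matrix geometric means, with both arguments variable. For the Umegaki relative entropy we prove a weaker, randomized bound, which has an extra factor $\max\{\kappa(X),\kappa(Y)\}^{1/2}$. It rests on a fast solver for equations formed from double commutators with symmetric matrices.

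**Keywords:** matrix convexity, weighted centers, quantum relative entropy, preconditioning.

**AMS subject classification:** 90C22, 90C51, 65F08, 15A24.

## 1 Introduction

The barrier $-\log\det X$ is a function of about $n^2/2$ variables, and yet its Hessian is inverted by two matrix multiplications. Interior point methods for semidefinite programming (SDP) depend on this fact. Brinkhuis, Luo and Zhang [4] introduced the weighted barrier $-\langle W,\log X\rangle$ and defined the $W$-center of an SDP as the solution of

$$(P_w)\qquad \min\ \langle C,X\rangle-\langle W,\log X\rangle\quad\text{s.t.}\quad \langle A_i,X\rangle=b_i,\ \ i=1,\dots,m.$$

One aim of their calculus was to treat nonlinear matrix functions directly, with Newton steps of cubic cost. The computation in their last section achieves this when the barrier depends only on the eigenvalues of $X$. The weighted barrier is not of this kind: its Hessian is diagonal in the eigenbasis of $X$ only when $W$ is.

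The same Hessian has since become central to quantum relative entropy programming. Faybusovich and Tsuchiya [10] related functions $\langle W,f(X)\rangle$, with $f$ matrix monotone, to self-concordance. Fawzi and Saunderson [8] proved that the natural barriers for the quantum relative entropies and the matrix geometric means are self-concordant with optimal parameters. These results bound the number of Newton steps. Our subject is the cost of one step. In exact arithmetic, and for relative accuracy $\epsilon$, we prove the following.

1. For $-\langle W,\log X\rangle$ with any $W\succ0$, the Newton equation can be solved in $O(n^3(1+\log\kappa(X))\log(1/\epsilon))$ operations (Section 3).
2. For the barriers of the operator relative entropy, of its trace (the Belavkin–Staszewski entropy), and of the weighted geometric means, $O(n^3(1+\log\kappa)^2\log(2+\sigma)\log(1/\epsilon))$ operations suffice at every interior point. Here $\kappa$ and $\sigma$ are explicit condition measures (Section 4).
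3. For the barrier of the Umegaki relative entropy, a randomized method needs $n^3\max\{\kappa(X),\kappa(Y)\}^{1/2}$ operations, up to polylogarithmic factors (Section 5). The slack in the entropy inequality enters only through these factors. We have not been able to remove the square root, so this bound is nearly cubic only when $X$ and $Y$ are well conditioned.

The first result comes from a chain rule that passes through $\sqrt X$. The second also uses a Riccati equation, which factors a three-term matrix operator up to a constant. The third uses a solver for

$$\gamma A+\sum_{j=1}^m[V_j,[V_j,A]]=R,\qquad V_j=V_j^T,\quad\|V_j\|_2\le1,\quad 0<\gamma\le1,$$

which needs a number of matrix products polynomial in $m$ and $\log(n/\gamma)$, for fixed accuracy and failure probability.

Cubic inverse Hessian formulas are known for cones defined by functions of the eigenvalues alone; see Coey, Kapelevich and Vielma [7]. For the barriers considered here, the general methods known to us factor a matrix of order $\Theta(n^2)$, at a cost of $O(n^6)$ with classical arithmetic; see the solver of He, Saunderson and Fawzi [12]. Savings have been obtained for specially structured programs [11] and by heuristic Hessian approximations [13]. Other work replaces the logarithm by a semidefinite approximation [9], or avoids derivatives of the conjugate barrier [22]. We know of no earlier nearly cubic bound that is valid at general points.

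The commutator equation is a multiterm matrix equation in the sense of [18]. Our solver borrows the repeated powering scheme of Peng and Spielman [16] and the idea of sparsifying a power by sampling walks [6]. Its reuse of random products resembles the product replacement algorithm [5]. Solvers for graph and connection Laplacians [14, 16] work entrywise on diagonally dominant matrices, and so do not apply here. The new ingredient is a variance estimate that keeps the number of sampled products polylogarithmic.

We write $\mathcal S^n$ for the real symmetric matrices, $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$, and $[A,B]=AB-BA$. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\circ$ is the Hadamard product. For $X\succ0$ we put $\kappa(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$. A self-adjoint operator is identified with its quadratic form. The symbol $D^2$ denotes the ordinary second derivative, without the factor $1/2$ used in [4]. Scalar elementary functions have unit cost, and an eigenvalue or Schur decomposition is counted as $O(n^3)$ operations. Rounding errors are not analyzed. Throughout, $0<\epsilon,\delta\le1/2$.

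## 2 Preconditioners and second derivatives

**Definition 2.1** A self-adjoint operator $\mathcal Z$ is a *$\chi$-preconditioner* for $\mathcal A\succ0$ if $\mathcal A^{-1}\preceq\mathcal Z\preceq\chi\mathcal A^{-1}$. A Newton equation *can be solved to accuracy $\epsilon$ in $N$ operations* if a $(1+\epsilon)$-preconditioner for the Hessian can be set up, and applied to any right-hand side, in $N$ operations.

The computed direction then has relative error at most $\epsilon$ in the Hessian norm. We use three standard facts.

* Chebyshev iteration [17, Chapter 12] turns a $\chi$-preconditioner $\mathcal Z$ into a $(1+\epsilon)$-preconditioner. One application of the latter uses $O(\sqrt\chi\log(1/\epsilon))$ applications of $\mathcal A$ and $\mathcal Z$.
* If $\mathcal T$ is invertible and $\mathcal Z$ is a $\chi$-preconditioner for $\mathcal A$, then $\mathcal T^{-1}\mathcal Z\mathcal T^{-*}$ is one for $\mathcal T^*\mathcal A\mathcal T$.
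* If a real subspace is invariant under $\mathcal A$, then the compression of $\mathcal Z$ to it is a $\chi$-preconditioner for the restriction of $\mathcal A$.

For $0<p\le1$ let $f_p(x)=(x^p-1)/p$ and $c_p=\sin(\pi p)/(\pi p)$. Let $f_0=\log$ and $c_0=1$. For $p<1$, Löwner's representation [3, Chapter V] reads

$$f_p(x)=c_p\int_0^\infty\Big(\frac1{u+1}-\frac1{u+x}\Big)u^p\,du. \tag{1}$$

Hence the divided differences are

$$f_p^{[1]}(a,c)=c_p\int_0^\infty\frac{u^p\,du}{(u+a)(u+c)},\qquad -f_p^{[2]}(a,\lambda,c)=c_p\int_0^\infty\frac{u^p\,du}{(u+a)(u+\lambda)(u+c)}. \tag{2}$$

The second formula also holds for $p=1$, where both sides vanish.

For $0\le p<1$ and $X,Y\succ0$, the perspective of $f_p$ is

$$P_p(X,Y)=X^{1/2}f_p(X^{-1/2}YX^{-1/2})X^{1/2}=c_p\int_0^\infty\Big(\frac X{u+1}-X(uX+Y)^{-1}X\Big)u^p\,du. \tag{3}$$

The integral shows that $P_p(CXC^T,CYC^T)=CP_p(X,Y)C^T$ for invertible $C$. It is therefore enough to differentiate at $X=I$.

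**Proposition 2.2** *Let $\Lambda\succ0$ and $W,H,K\in\mathcal S^n$. Put $N=K-H\Lambda$ and $R_u=(uI+\Lambda)^{-1}$. The second derivative of $-\langle W,P_p\rangle$ at $(I,\Lambda)$ in the direction $(H,K)$ is*

$$2c_p\int_0^\infty\operatorname{tr}(WR_uN^TR_uNR_u)\,u^p\,du. \tag{4}$$

*If $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$ and $N_i$ is the $i$th row of $N$, this equals*

$$2\sum_{i=1}^nN_i\,(M_{\lambda_i}\circ W)\,N_i^T,\qquad\text{where } M_\lambda:=\big(-f_p^{[2]}(\lambda_j,\lambda,\lambda_k)\big)_{j,k}. \tag{5}$$

**Proof.** If $X$ and $Z\succ0$ are symmetric and affine in a parameter, then

$$(XZ^{-1}X)''=2(X'-XZ^{-1}Z')Z^{-1}(X'-Z'Z^{-1}X).$$

For $Z=uX+Y$ at $(I,\Lambda)$, the last factor is $H-(uH+K)R_u=-NR_u$. The bracket in (3) and its derivatives are $O((1+u)^{-2})$ locally uniformly, so we may differentiate under the integral. This gives (4). Expanding the middle factor $R_u$ and using (2) gives (5). **Q.E.D.**

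The case $H=0$ is the second order rule of [4], and the $M_{\lambda_i}$ are the matrices of [4, Proposition 3.11]. By (5), the Hessian can be *applied* in $O(n^3)$ operations. Inverting it is harder, because every row has its own matrix $M_{\lambda_i}\circ W$ and the rows are coupled by symmetry.

## 3 The weighted barrier

Let $0\le p\le1/2$ and $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)\succ0$. Put $\alpha_j=\sqrt{\lambda_j}$ and $\chi=(1+\log\kappa(\Lambda))^2$, and define

$$\widetilde M_\lambda=(\Lambda^{1/2}+\sqrt\lambda\,I)\,M_\lambda\,(\Lambda^{1/2}+\sqrt\lambda\,I),\qquad G=\widetilde M_{\lambda_{\max}}\circ W. \tag{6}$$

The next theorem says that, after this scaling, the single matrix $G$ serves for all rows.

**Theorem 3.1** *Let $W\succeq0$, let $N$ be any real $n\times n$ matrix, and put $\widetilde N_{ij}=N_{ij}/(\alpha_i+\alpha_j)$. Then*

$$\operatorname{tr}(\widetilde NG\widetilde N^T)\ \le\ \sum_iN_i(M_{\lambda_i}\circ W)N_i^T\ \le\ \chi\operatorname{tr}(\widetilde NG\widetilde N^T).$$

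The proof needs two lemmas.

**Lemma 3.2** *For $a,r,c>0$,*

$$-(a+r)(c+r)f_p^{[2]}(a^2,r^2,c^2)=f_p^{[1]}(a^2,c^2)-2f_{2p}^{[2]}(a,r,c).$$

**Proof.** By continuity we may take $a,r,c$ distinct. Let $g(z)=f_p(z^2)=2f_{2p}(z)$. Since $f_p^{[1]}(a^2,r^2)=g^{[1]}(a,r)/(a+r)$, we have

$$(a+r)(c+r)f_p^{[2]}(a^2,r^2,c^2)=\frac{(c+r)g^{[1]}(a,r)-(a+r)g^{[1]}(c,r)}{a^2-c^2}.$$

Substitute $c+r=(a+c)-(a-r)$ and $a+r=(a+c)-(c-r)$. The numerator becomes $(a^2-c^2)g^{[2]}(a,r,c)-(g(a)-g(c))$, which proves the identity. **Q.E.D.**

Fix $x\in\mathbb R^n$ and set

$$\varphi(u)=\sum_j\frac{x_j}{u+\lambda_j},\qquad\psi(v)=\sum_j\frac{x_j}{v+\alpha_j},\qquad \mathcal E=\int_0^\infty\varphi(u)^2u^p\,du.$$

**Lemma 3.3** *For $0<v\le w$,*

$$v^{2p}\psi(v)^2\le2w^{2p}\psi(w)^2+\frac{4\mathcal E}{\pi^2}\log\frac wv.$$

**Proof.** The first formula in (2), with exponent $1/2$, gives

$$\psi(v)=\frac1\pi\int_0^\infty\frac{\sqrt u\,\varphi(u)}{u+v^2}\,du.$$

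Let $\Delta(u)=(u+v^2)^{-1}-(u+w^2)^{-1}$. Then $0\le\Delta(u)\le(u+v^2)^{-1}$ and $\int_0^\infty\Delta\,du=2\log(w/v)$. Also $v^{2p}u^{1-p}\le u+v^2$. The Cauchy–Schwarz inequality yields

$$v^{2p}(\psi(v)-\psi(w))^2\le\frac {\mathcal E}{\pi^2}\int_0^\infty v^{2p}u^{1-p}\Delta(u)^2\,du\le\frac{2\mathcal E}{\pi^2}\log\frac wv.$$

Now use $\psi(v)^2\le2\psi(w)^2+2(\psi(v)-\psi(w))^2$ and $v^{2p}\le w^{2p}$. **Q.E.D.**

**Proof of Theorem 3.1.** By Lemma 3.2 and (2),

$$x^T\widetilde M_{r^2}\,x=c_p\mathcal E+2c_{2p}A(r),\qquad A(r):=\int_0^\infty\frac{v^{2p}\psi(v)^2}{v+r}\,dv. \tag{7}$$

The function $A$ is nonincreasing. Moreover,

$$B(r):=-rA'(r)=\int_0^\infty\frac{r\,v^{2p}\psi(v)^2}{(v+r)^2}\,dv=\int_0^\infty\frac{(rt)^{2p}\psi(rt)^2}{(1+t)^2}\,dt,$$

and the first integral shows that $B\le A$. Let $r_0=\sqrt{\lambda_{\max}}$. For $r\le r_0$, Lemma 3.3 with $v=rt$ and $w=r_0t$ gives

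$$B(r)\le2A(r_0)+\frac{4\mathcal E}{\pi^2}\log\frac{r_0}r.$$

Integrate against $dr/r$ from $\alpha_i$ to $r_0$. With $s=\log(\lambda_{\max}/\lambda_i)$, the result is

$$A(\alpha_i)\le(1+s)A(r_0)+\frac{\mathcal Es^2}{2\pi^2}.$$

We insert this in (7). Since $0\le c_{2p}=c_p\cos\pi p\le c_p$, and both $1+s$ and $1+s^2/\pi^2$ are at most $\chi$, we obtain

$$\widetilde M_{\lambda_{\max}}\preceq\widetilde M_{\lambda_i}\preceq\chi\widetilde M_{\lambda_{\max}}.$$

By the Schur product theorem, these inequalities survive Hadamard multiplication by $W$. Finally,

$$N_i(M_{\lambda_i}\circ W)N_i^T=\widetilde N_i(\widetilde M_{\lambda_i}\circ W)\widetilde N_i^T,$$

and we sum over $i$. **Q.E.D.**

**Theorem 3.4** *Let $W,X\succ0$ and $0\le p\le1/2$. The Newton equation of $b(X)=-\langle W,f_p(X)\rangle$ can be solved to accuracy $\epsilon$ in*

$$O\big(n^3(1+\log\kappa(X))\log(1/\epsilon)\big)$$

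*operations. The constant is absolute.*

**Proof.** Work in a basis in which $X=\Lambda$ is diagonal. For $K\in\mathcal S^n$ put $\Xi_{ij}=K_{ij}/(\alpha_i+\alpha_j)$, so that $\Xi$ is the derivative of $\sqrt X$ in the direction $K$. Proposition 2.2 with $H=0$ and Theorem 3.1 give

$$\langle\Xi,G\Xi+\Xi G\rangle\le D^2b(X)[K,K]\le\chi\langle\Xi,G\Xi+\Xi G\rangle.$$

The matrix $\widetilde M_{\lambda_{\max}}$ is positive semidefinite with positive diagonal, so $G\succ0$. The Lyapunov operator $\Xi\mapsto G\Xi+\Xi G$ is inverted in $O(n^3)$ operations by diagonalizing $G$. Chebyshev iteration completes the proof. **Q.E.D.**

Linear constraints cause no further difficulty. Let $\mathcal Z$ be a $(1+\epsilon)$-preconditioner, and replace the Hessian by $\mathcal Z^{-1}$ in the constrained Newton system. The two forms remain within a factor $1+\epsilon$ on the null space of the constraints. The resulting direction is thus exactly feasible and has relative error at most $\epsilon$. Forming and solving its Schur complement system takes $m+1$ applications of $\mathcal Z$ and $O(m^2n^2+m^3)$ further operations. A Newton step for $(P_w)$ from a feasible point therefore costs

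$$O\big((m+1)n^3(1+\log\kappa(X))\log(1/\epsilon)+m^2n^2+m^3\big).$$

Apart from the logarithms, this is the usual cost for $W=I$. The same argument applies to the barriers below.

Theorem 3.4 also covers the barrier $-\log(t+\langle W,\log X\rangle)-\log\det X$, with $W\succeq0$, which arises when the first argument of a relative entropy is fixed. Let $z=t+\langle W,\log X\rangle$, and use the derivative of $z$ as a coordinate in place of that of $t$. The Hessian splits into a scalar block and the Hessian of the weighted barrier with weight $I+W/z$.

## 4 Operator relative entropy and geometric means

We now let both arguments vary. Consider, on their natural domains, the barriers

$$\beta(T,X,Y)=-\log\det(P_p(X,Y)-T)-\log\det X-\log\det Y, \tag{8}$$

$$\beta(t,X,Y)=-\log(\operatorname{tr}P_p(X,Y)-t)-\log\det X-\log\det Y. \tag{9}$$

Both are self-concordant [8]. The matrix $-P_0(X,Y)$ is the operator relative entropy. For $0<p<1$, the weighted geometric mean is $X\#_pY=X+pP_p(X,Y)$, and $X\#_pY=Y\#_{1-p}X$. Up to a linear change of variables, the range $0<p\le1/2$ therefore covers all these means.

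Put $W=(P_p(X,Y)-T)^{-1}$ in case (8), and $W=(\operatorname{tr}P_p(X,Y)-t)^{-1}I$ in case (9). Define

$$\kappa=\kappa(X^{-1/2}YX^{-1/2}),\qquad\sigma=\lambda_{\max}(WX)\,\lambda_{\max}(X^{-1}Y)^p.$$

**Theorem 4.1** *Let $0\le p\le1/2$. At every point of the domain, the Newton equation of (8) or (9) can be solved deterministically to accuracy $\epsilon$ in*

$$O\big(n^3(1+\log\kappa)^2\log(2+\sigma)\log(1/\epsilon)\big)$$

*operations.*

Here $N=K-H\Lambda$ is not symmetric, and a Lyapunov operator no longer suffices. The next lemma handles the operator that takes its place.

**Lemma 4.2** *Let $V,E\in\mathcal S^n$ with $E\succ0$. On the complex $n\times n$ matrices, consider the form*

$$\mathcal L(A)=\|[V,A]\|^2+\|EA\|^2+\|AE\|^2.$$

*There is a matrix $Z$, computable in $O(n^3)$ operations, such that*

$$\mathcal L(A)\le\|ZA-AZ^*\|^2\le9\mathcal L(A).$$

*In particular, $\mathcal L$ has a 9-preconditioner that can be applied in $O(n^3)$ operations.*

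**Proof.** The algebraic Riccati equation

$$(\mathrm iV)^*F+F(\mathrm iV)-F^2+E^2=0$$

has positive definite quadratic and constant coefficients. It therefore has a Hermitian solution $F\succ0$, which is obtained from one Schur decomposition of order $2n$ [15]. The equation says that $F^2+\mathrm i[V,F]=E^2$. Put $Z=V+\mathrm iF$.

Define the self-adjoint operators $\mathcal VA=[V,A]$, $\mathcal F_lA=FA$ and $\mathcal F_rA=AF$. Then $[\mathcal V,\mathcal F_l]A=[V,F]A$ and $[\mathcal V,\mathcal F_r]A=A[V,F]$. Expanding the squares and using the Riccati equation gives

$$\|(\mathcal V+\mathrm i\mathcal F_l)A\|^2=\|\mathcal VA\|^2+\|EA\|^2,\qquad\|(\mathcal V+\mathrm i\mathcal F_r)A\|^2=\|\mathcal VA\|^2+\|AE\|^2. \tag{10}$$

Let $\mathcal TA=ZA-AZ^*$, so that $\mathcal T=\mathcal V+\mathrm i\mathcal F_l+\mathrm i\mathcal F_r$. The same expansion gives

$$\|\mathcal TA\|^2=\mathcal L(A)+2\langle A,FAF\rangle\ge\mathcal L(A).$$

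On the other hand, $\mathcal T=(\mathcal V+\mathrm i\mathcal F_l)+(\mathcal V+\mathrm i\mathcal F_r)-\mathcal V$. By (10),

$$\|\mathcal TA\|^2\le3\big(3\|\mathcal VA\|^2+\|EA\|^2+\|AE\|^2\big)\le9\mathcal L(A).$$

The preconditioner is $9\mathcal T^{-1}\mathcal T^{-*}$. Applying it means solving two Sylvester equations, which takes $O(n^3)$ operations [2]. **Q.E.D.**

**Proof of Theorem 4.1.** *Step 1: normalization.* Choose $C$ with $X=CC^T$ and $Y=C\Lambda C^T$, where $\Lambda$ is diagonal. By congruence we may take $(X,Y)=(I,\Lambda)$, with $W$ replaced by $C^TWC$. Then $\kappa=\kappa(\Lambda)$ and $\sigma=\|W\|_2\lambda_{\max}^p$. The first derivative of $P_p$ at this point is

$$f_p^{[1]}(\Lambda)\circ\big(K-\tfrac12(H\Lambda+\Lambda H)\big)+\tfrac12\big(Hf_p(\Lambda)+f_p(\Lambda)H\big),$$

where $f_p^{[1]}(\Lambda)$ is the matrix of first divided differences.

Use the derivative of the slack, $P_p-T$ or $\operatorname{tr}P_p-t$, as a coordinate in place of the increment of $T$ or $t$. This change of coordinates, its inverse and their adjoints cost $O(n^3)$. It splits the Hessian into two blocks. The first is the Hessian of $-\log\det$, or of $-\log$, at the slack, and has an explicit inverse. With $\hat K=\Lambda^{-1/2}K\Lambda^{-1/2}$, the second is

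$$\mathcal H(H,\hat K)=2\sum_iN_i(M_{\lambda_i}\circ W)N_i^T+\|H\|^2+\|\hat K\|^2.$$

*Step 2: a model for $\mathcal H$.* Let $\Theta_{ij}=(\alpha_i-\alpha_j)/(\alpha_i+\alpha_j)$, and define

$$\mathcal B(H,\hat K)=\tfrac12(\hat K-H)+\tfrac12\Theta\circ(\hat K+H).$$

The $(i,j)$ entry of this matrix is $(\alpha_i\hat K_{ij}-\alpha_jH_{ij})/(\alpha_i+\alpha_j)$. Hence $\widetilde N=\mathcal B(H,\hat K)\Lambda^{1/2}$. If $U_s$ and $U_a$ are the symmetric and antisymmetric parts of a real matrix $U$, then

$$\mathcal B^*U=\tfrac12(-U_s+\Theta\circ U_a,\ U_s+\Theta\circ U_a),\qquad\|\mathcal B^*U\|^2=\tfrac12\|U_s\|^2+\tfrac12\|\Theta\circ U_a\|^2. \tag{11}$$

In particular, $\mathcal B^*\mathcal B\preceq\frac12I$. Put

$$Q=I+2\Lambda^{1/2}G\Lambda^{1/2},\qquad\mathcal QU=UQ,\qquad\mathcal H_1=I+\mathcal B^*\mathcal Q\mathcal B.$$

Theorem 3.1 places $\mathcal H$ between $\mathcal H_1-\mathcal B^*\mathcal B$ and $\chi$ times this operator. Since $\mathcal H_1-\mathcal B^*\mathcal B\succeq I$, we get

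$$\tfrac23\mathcal H_1\preceq\mathcal H\preceq\chi\mathcal H_1. \tag{12}$$

By (2), the $j$th diagonal entry of $M_{\lambda_{\max}}$ is at most $\lambda_j^{p-1}/\lambda_{\max}$. So the diagonal entries of $\Lambda^{1/2}\widetilde M_{\lambda_{\max}}\Lambda^{1/2}$ are at most $4\lambda_{\max}^p$. The Schur product theorem and $W\preceq\|W\|_2I$ now give

$$I\preceq Q\preceq(1+8\sigma)I,\qquad\mathcal H_1\preceq(2+8\sigma)I. \tag{13}$$

*Step 3: the dual operator.* By the Woodbury formula,

$$\mathcal H_1^{-1}=I-\mathcal B^*\mathcal D^{-1}\mathcal B,\qquad\mathcal D=\mathcal Q^{-1}+\mathcal B\mathcal B^*. \tag{14}$$

Let $E=Q^{-1/2}$. By (11),

$$\mathcal D(U)=\|UE\|^2+\tfrac12\|U_s\|^2+\tfrac12\|\Theta\circ U_a\|^2.$$

Take $V=(\log\Lambda)/(4+\log\kappa)$. If $s=|\log(\lambda_i/\lambda_j)|$, then $|\Theta_{ij}|=\tanh(s/4)$ lies between $s/(4+s)$ and $s/4$. Therefore

$$\|[V,U_a]\|^2\le\|\Theta\circ U_a\|^2\le\chi\|[V,U_a]\|^2.$$

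With $\mathcal L$ as in Lemma 4.2, set

$$\mathcal D_0(U)=\|U_s\|^2+\mathcal L(U_a)=\|U_s\|^2+2\|U_aE\|^2+\|[V,U_a]\|^2.$$

Since $\|E\|_2\le1$, we have $\|UE\|^2\le2\|U_aE\|^2+2\|U_s\|^2$ and $\|U_aE\|^2\le2\|UE\|^2+2\|U_s\|^2$. Hence

$$\tfrac1{10}\mathcal D_0\preceq\mathcal D\preceq\tfrac52\chi\mathcal D_0.$$

The operator of $\mathcal L$ is $A\mapsto[V,[V,A]]+E^2A+AE^2$, which preserves the real antisymmetric matrices. Lemma 4.2 thus gives a $225\chi$-preconditioner for $\mathcal D$, at a cost of $O(n^3)$.

*Step 4: iteration.* Let $\eta=1/(4+16\sigma)$. Chebyshev iteration gives a $(1+\eta)$-preconditioner $\mathcal Z$ for $\mathcal D$, at a cost of $O(n^3\sqrt\chi\log(2+\sigma))$ per application. Formula (14) implies $\mathcal B^*\mathcal D^{-1}\mathcal B\preceq I$. Together with (13), this gives

$$\tfrac12\mathcal H_1^{-1}\preceq\mathcal H_1^{-1}-\eta I\preceq I-\mathcal B^*\mathcal Z\mathcal B\preceq\mathcal H_1^{-1}.$$

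By (12), $3(I-\mathcal B^*\mathcal Z\mathcal B)$ is a $3\chi$-preconditioner for $\mathcal H$. An outer Chebyshev iteration applies it $O(\sqrt\chi\log(1/\epsilon))$ times. **Q.E.D.**

## 5 The Umegaki relative entropy

Let $S(X,Y)=\operatorname{tr}(X\log X-X\log Y)$. The barrier of its epigraph [8] is

$$-\log z-\log\det X-\log\det Y,\qquad z=t-S(X,Y). \tag{15}$$

**Theorem 5.1** *Let $\kappa=\max\{\kappa(X),\kappa(Y)\}$ and $\zeta=\lambda_{\min}(X)/z$. With probability at least $1-\delta$, the Newton equation of (15) can be solved to accuracy $\epsilon$ in*

$$O\Big(n^3\sqrt\kappa\,\log^{c}\big(n\kappa(2+\zeta)/\delta\big)\log(1/\epsilon)\Big)$$

*operations, where $c$ is an absolute constant.*

This Hessian involves several commutators, so Lemma 4.2 does not apply. We use the following result, which is proved in the appendix.

**Theorem 5.2** *Let $m\ge1$, let $V_1,\dots,V_m\in\mathcal S^n$ satisfy $\|V_j\|_2\le1$, and let $0<\gamma\le1$. With probability at least $1-\delta$, a randomized algorithm produces a 42-preconditioner for the form*

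$$\mathcal L(A)=\gamma\|A\|^2+\sum_{j=1}^m\|[V_j,A]\|^2$$

*on the complex $n\times n$ matrices. The construction, and each application, cost $n^3$ times a fixed polynomial in $m$ and $\log(n/(\gamma\delta))$.*

**Proof of Theorem 5.1.** For a direction $(H,K)$, put $\hat H=X^{-1/2}HX^{-1/2}$ and $\hat K=Y^{-1/2}KY^{-1/2}$. The function $S$ is homogeneous of degree one, and scaling $Y$ changes it by a linear function of $X$. After splitting off the slack as before, we may therefore assume $\lambda_{\min}(X)=\lambda_{\min}(Y)=1$ and consider

$$\mathcal H=\|\hat H\|^2+\|\hat K\|^2+\zeta D^2S.$$

The divided difference formulas allow this operator to be applied in $O(n^3)$ operations.

We use the tensor product representation that goes back to Ando [1]:

$$S(X,Y)=-\langle ee^T,P_0(X\otimes I,I\otimes Y)\rangle,\qquad e=\operatorname{vec}I.$$

Apply (4) after congruence by $X^{1/2}\otimes I$, and regard vectors of length $n^2$ as matrices. The vector $e$ becomes $X^{1/2}$, and

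$$\Lambda(A)=X^{-1}AY,\qquad N(A)=X^{-1}AK-\hat HX^{-1}AY.$$

Put $V_u=X^{-1}R_u(X^{1/2})Y^{1/2}$. Then $NR_u(X^{1/2})=(V_u\hat K-\hat HV_u)Y^{1/2}$. Index rows by an eigenbasis of $X$ and columns by an eigenbasis of $Y$, with eigenvalues $x_i,y_j\in[1,\kappa]$. Let $O$ be the orthogonal matrix of inner products between the two bases. Formula (4) becomes

$$D^2S=2\int_0^\infty\sum_{i,j}\frac{(V_u\hat K-\hat HV_u)_{ij}^2}{u/y_j+1/x_i}\,du,\qquad(V_u)_{ij}=O_{ij}\frac{\sqrt{y_j/x_i}}{u+y_j/x_i}.$$

Consequently $\mathcal H_0\preceq\mathcal H\preceq\kappa\mathcal H_0$, where

$$\mathcal H_0=\|\hat H\|^2+\|\hat K\|^2+2\zeta\int_0^\infty\frac{\|V_u\hat K-\hat HV_u\|^2}{1+u}\,du.$$

To discretize the integral, let $\|\hat H\|^2+\|\hat K\|^2=1$ and substitute $u=\exp s$. The new integrand is

$$\frac u{1+u}\sum_{i,j}(V_u\hat K-\hat HV_u)_{ij}^2,$$

which is analytic for $|\operatorname{Im}s|\le\pi/2$. In this strip $|u+\lambda|\ge(|u|+\lambda)/\sqrt2$ for all $\lambda>0$. Hence $\|V_u\|^2\le2n\kappa/(1+|u|)^2$, and the integrand has modulus at most $6n\kappa\exp(-|\operatorname{Re}s|)$.

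By [19, Theorem 5.1], the trapezoidal rule with step $d\le1$ has error $O(n\kappa\exp(-\pi^2/d))$. Dropping the nodes with $|s|>s_0$ adds $O(n\kappa\exp(-s_0))$. So $m=O(\log^2(n\kappa(2+\zeta)))$ nodes $u_j$, with weights $w_j=d\,u_j/(1+u_j)\le1$, give an error of at most $1/(4\zeta)$. Define

$$A=\begin{pmatrix}\hat H&0\\0&\hat K\end{pmatrix},\qquad\hat V_j=\sqrt{\zeta w_j}\begin{pmatrix}0&V_{u_j}\\V_{u_j}^T&0\end{pmatrix},\qquad\mathcal H_1(A)=\|A\|^2+\sum_{j=1}^m\|[\hat V_j,A]\|^2.$$

Then $\mathcal H_1$ is the discretization of $\mathcal H_0$, and the two differ by at most $\frac12\|A\|^2$. Thus

$$\tfrac12\mathcal H_1\preceq\mathcal H\preceq\tfrac32\kappa\mathcal H_1.$$

The operator of $\mathcal H_1$, considered on all matrices of order $2n$, preserves the real symmetric block diagonal ones. With $\gamma=1/(1+2n\kappa\zeta)$, the form $\gamma\mathcal H_1$ satisfies the hypotheses of Theorem 5.2. We obtain an $O(\kappa)$-preconditioner for $\mathcal H$, and finish by Chebyshev iteration. **Q.E.D.**

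## A Appendix: Proof of Theorem 5.2

We work with unitary operators of the form $A\mapsto\omega UAU^*$, where $U$ is unitary and $|\omega|=1$. They act on a space of dimension $n^2$, but can be composed, inverted and applied in $O(n^3)$ operations.

Given a list $g_1,\dots,g_k$ of such operators, a *step* is a random operator $g$ that equals $I$ with probability $1/2$, and each of $g_j$ and $g_j^{-1}$ with probability $1/(4k)$. Put

$$\Phi=\mathbb Eg,\qquad L=I-\Phi=\frac1{4k}\sum_j(g_j-I)^*(g_j-I).$$

Then $0\preceq\Phi\preceq I$. When $L\succ0$, we attach two numbers to the list:

$$\rho=\max_g\|(g-I)L^{-1/2}\|_2,\qquad v=\big\|\mathbb E\,(g-I)L^{-1}(g-I)^*\big\|_2.$$

We use two inequalities for random matrices of order $n^2$.

* **Freedman** [20, Corollary 1.3]. Suppose martingale differences satisfy $\|\Delta_i\|_2\le a$, and both $\sum_i\mathbb E_{i-1}\Delta_i\Delta_i^*$ and $\sum_i\mathbb E_{i-1}\Delta_i^*\Delta_i$ have norm at most $b$. Then $\Pr(\|\sum_i\Delta_i\|_2\ge t)\le2n^2\exp(-t^2/(2b+2at/3))$.
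* **Hoeffding** [21, Theorem 1.3]. The average of $k$ independent copies of a matrix between $0$ and $\beta I$ is within $\eta$ of its mean in operator norm, except with probability at most $2n^2\exp(-k\eta^2/(8\beta^2))$.

**Lemma A.1** *Let $w$ be a product of $\tau$ independent steps. Put $\bar L=I-\Phi^\tau$ and $J=(w-I)\bar L^{-1/2}$. Then $\mathbb EJ^*J=2I$ and $\mathbb EJJ^*\preceq(v+5)I$. For $\ell\ge1$, except with probability at most $2n^2e^{-\ell}$,*

$$\|J\|_2\le3+2\sqrt{(v+2)\ell}+2(\rho+1)\ell/\sqrt\tau.$$

**Proof.** Since $w$ is unitary with mean $\Phi^\tau$, we have $\mathbb E(w-I)^*(w-I)=2\bar L$. This is the first claim.

For $0\le\phi<1$ we have $1-\phi^\tau\ge\tau(1-\phi)\phi^\tau$, so $\bar L^{-1}\preceq I+(\tau L)^{-1}$. With $J_0=(w-I)(\tau L)^{-1/2}$, it follows that

$$JJ^*\preceq4I+J_0J_0^*. \tag{16}$$

Write $w=g^{(1)}\cdots g^{(\tau)}$. Telescoping gives

$$J_0=-\bar L(\tau L)^{-1/2}+\sum_{i=1}^\tau\Delta_i,\qquad\Delta_i=g^{(1)}\cdots g^{(i-1)}(g^{(i)}-\Phi)\Phi^{\tau-i}(\tau L)^{-1/2}.$$

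The first term has norm at most one, because $\bar L^2\preceq\bar L\preceq\tau L$. The $\Delta_i$ are martingale differences. Since $g-\Phi=(g-I)+L$, they satisfy $\|\Delta_i\|_2\le(\rho+1)/\sqrt\tau$. Furthermore,

$$\mathbb E(g-\Phi)L^{-1}(g-\Phi)^*=\mathbb E(g-I)L^{-1}(g-I)^*-L\preceq vI,$$

$$\mathbb E(g-\Phi)^*(g-\Phi)=I-\Phi^2\preceq2L.$$

The leading factors of $\Delta_i$ are unitary, and $\Phi$ is a contraction that commutes with $L$. Hence

$$\mathbb E_{i-1}\Delta_i\Delta_i^*\preceq\frac v\tau I,\qquad\mathbb E_{i-1}\Delta_i^*\Delta_i\preceq\frac2\tau I.$$

Cross terms have mean zero, so $\mathbb EJ_0J_0^*\preceq(1+v)I$, and (16) gives the second claim. For the third, note that $\|J\|_2\le3+\|\sum_i\Delta_i\|_2$. Apply Freedman's inequality with $a=(\rho+1)/\sqrt\tau$, $b=v+2$ and $t=2\sqrt{b\ell}+2a\ell$. **Q.E.D.**

*The initial list.* Let $q(x)=(1+\mathrm ix)/(1-\mathrm ix)$. For $x,y\in[-1,1]$,

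$$|x-y|\le|q(x)-q(y)|\le2|x-y|.$$

Take the $m'=m+1$ operators $A\mapsto q(\sqrt\gamma)A$ and $A\mapsto q(V_j)Aq(V_j)^*$. Comparing term by term, in an eigenbasis of each $V_j$, we find that the operator $L_0$ of this list satisfies

$$\mathcal L\preceq4m'L_0\preceq4\mathcal L. \tag{17}$$

In particular, $\lambda_{\min}(L_0)\ge\gamma/(4m')$. Every step satisfies $(g-I)^*(g-I)\preceq4m'L_0$, so $v_0\le\rho_0^2\le4m'$.

*Parameters.* For a positive integer $\ell$, put

$$r=\lceil\log_2(4m'/\gamma)\rceil,\quad\eta=\frac1{8r},\quad\bar v=8(m'+r),\quad\tau=64\ell^2,\quad\beta=64\bar v\ell,\quad k=\lceil8\beta^2\ell/\eta^2\rceil.$$

Note that $r\ge3$. We can choose $\ell=O(\log(mn/(\gamma\delta)))$ such that

$$2n^2e^{-\ell}\le\min\Big\{\frac{\eta\gamma}{16m'},\ \frac\delta{r(k+2)}\Big\}. \tag{18}$$

For $s=0,\dots,r-1$, let list $s+1$ consist of $k$ independent products, each of $\tau$ steps from list $s$. This takes $O(rk\tau)$ matrix products in all.

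We claim that, with probability at least $1-\delta$, the following hold for every $s<r$:

$$(1-\eta)\bar L_s\preceq2L_{s+1}\preceq(1+\eta)\bar L_s, \tag{19}$$

$$v_{s+1}\le\frac{v_s+6}{1-\eta},\qquad\rho_{s+1}\le12\sqrt{\bar v\ell},\qquad\lambda_{\min}(L_{s+1})\ge\min\{2\lambda_{\min}(L_s),\tfrac18\}. \tag{20}$$

*Proof of the claim.* Condition on the lists up to $s$, and suppose the claim holds so far. Since $(1-\eta)^{-r}\le8/7$, we have

$$v_s+2\le\tfrac87(4m'+6r)+2\le\bar v.$$

Also $\rho_s\le12\sqrt{\bar v\ell}$ and $\lambda_{\min}(L_s)\ge\gamma/(4m')$. By Lemma A.1, except with probability at most $2n^2e^{-\ell}$, a new product satisfies

$$\|J\|_2\le\tfrac{13}4+5\sqrt{\bar v\ell}\le\sqrt\beta.$$

Let $J_-=(w^{-1}-I)\bar L_s^{-1/2}=-w^{-1}J$. It has the same norm as $J$. It also has the same distribution, because $w^{-1}$ is distributed as $w$.

Consider the random matrices $J^*J$ and $\frac12(JJ^*+J_-J_-^*)$, and replace both by zero when $\|J\|_2^2>\beta$. We always have $\|J\|_2^2\le16m'/\gamma$, so by (18) this truncation moves their means by at most $\eta$. Apply Hoeffding's inequality to both truncated matrices. Except with probability at most $(k+2)2n^2e^{-\ell}\le\delta/r$, no sample is truncated and both sample averages are within $2\eta$ of the true means.

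The average of $J^*J$ is $4\bar L_s^{-1/2}L_{s+1}\bar L_s^{-1/2}$, which proves (19). Hence $L_{s+1}^{-1}\preceq\frac2{1-\eta}\bar L_s^{-1}$, and therefore

$$v_{s+1}\le\frac{v_s+5+2\eta}{1-\eta},\qquad\rho_{s+1}\le\tfrac32\sqrt\beta=12\sqrt{\bar v\ell}.$$

The last inequality in (20) follows from (19), from $1-(1-\lambda)^\tau\ge\frac12\min\{\tau\lambda,1\}$, and from $\tau\ge16$. A union bound over $s$ proves the claim.

*The preconditioner.* By (20) and the choice of $r$, we have $\frac18I\preceq L_r\preceq I$. Define the polynomials

$$h(\phi)=\sum_{j=0}^{\tau-1}\phi^j,\qquad h_0(\phi)=\frac1\tau\sum_{j=0}^{\tau-1}\frac{1-\phi^j}{1-\phi}.$$

Their coefficients are nonnegative, and

$$L_s^{-1}=h_0(\Phi_s)+\frac1\tau h(\Phi_s)\bar L_s^{-1}h(\Phi_s). \tag{21}$$

For $\tau=2$ this is the identity used in [16]. Set $\mathcal Z_r=I$ and

$$\mathcal Z_s=h_0(\Phi_s)+\frac1{2\tau}h(\Phi_s)\mathcal Z_{s+1}h(\Phi_s).$$

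Since $h_0(\Phi_s)\succeq0$, backward induction using (19) and (21) gives

$$\tfrac18(1+\eta)^{-r}L_0^{-1}\preceq\mathcal Z_0\preceq(1-\eta)^{-r}L_0^{-1}.$$

By (17), a known multiple of $\mathcal Z_0$ is a preconditioner for $\mathcal L$ with ratio at most $4\cdot8\cdot(8/7)^2<42$. Each level calls the next one once and applies $\Phi_s$ at most $3\tau$ times. Applying $\mathcal Z_0$ therefore takes $O(rk\tau)$ matrix products, a number polynomial in $m$ and $\log(n/(\gamma\delta))$. **Q.E.D.**

## References

[1] T. Ando, "Concavity of Certain Maps on Positive Definite Matrices and Applications to Hadamard Products," *Linear Algebra and its Applications* 26 (1979) 203–241.

[2] R.H. Bartels and G.W. Stewart, "Solution of the Matrix Equation $AX+XB=C$," *Communications of the ACM* 15 (1972) 820–826.

[3] R. Bhatia, *Matrix Analysis*, Springer-Verlag, New York (1997).

[4] J. Brinkhuis, Z.-Q. Luo, and S. Zhang, "Matrix Convex Functions With Applications to Weighted Centers for Semidefinite Programming," Econometric Institute Report EI-2005-38 (2005).

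[5] F. Celler, C.R. Leedham-Green, S.H. Murray, A.C. Niemeyer, and E.A. O'Brien, "Generating Random Elements of a Finite Group," *Communications in Algebra* 23 (1995) 4931–4948.

[6] D. Cheng, Y. Cheng, Y. Liu, R. Peng, and S.-H. Teng, "Spectral Sparsification of Random-Walk Matrix Polynomials," arXiv:1502.03496 (2015).

[7] C. Coey, L. Kapelevich, and J.P. Vielma, "Conic Optimization with Spectral Functions on Euclidean Jordan Algebras," *Mathematics of Operations Research* 48 (2023) 1906–1933.

[8] H. Fawzi and J. Saunderson, "Optimal Self-Concordant Barriers for Quantum Relative Entropies," *SIAM Journal on Optimization* 33 (2023) 2858–2884.

[9] H. Fawzi, J. Saunderson, and P.A. Parrilo, "Semidefinite Approximations of the Matrix Logarithm," *Foundations of Computational Mathematics* 19 (2019) 259–296.

[10] L. Faybusovich and T. Tsuchiya, "Matrix Monotonicity and Self-Concordance: How to Handle Quantum Entropy in Optimization Problems," *Optimization Letters* 11 (2017) 1513–1526.

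[11] K. He, J. Saunderson, and H. Fawzi, "Exploiting Structure in Quantum Relative Entropy Programs," arXiv:2407.00241 (2024).

[12] K. He, J. Saunderson, and H. Fawzi, "QICS: Quantum Information Conic Solver," arXiv:2410.17803 (2024).

[13] M. Karimi and L. Tunçel, "Efficient Implementation of Interior-Point Methods for Quantum Relative Entropy," arXiv:2312.07438 (2023).

[14] R. Kyng, Y.T. Lee, R. Peng, S. Sachdeva, and D.A. Spielman, "Sparsified Cholesky and Multigrid Solvers for Connection Laplacians," *Proceedings of STOC* (2016) 842–850.

[15] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press (1995).

[16] R. Peng and D.A. Spielman, "An Efficient Parallel Solver for SDD Linear Systems," *Proceedings of STOC* (2014) 333–342.

[17] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd edition, SIAM (2003).

[18] V. Simoncini, "Computational Methods for Linear Matrix Equations," *SIAM Review* 58 (2016) 377–441.

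[19] L.N. Trefethen and J.A.C. Weideman, "The Exponentially Convergent Trapezoidal Rule," *SIAM Review* 56 (2014) 385–458.

[20] J.A. Tropp, "Freedman's Inequality for Matrix Martingales," *Electronic Communications in Probability* 16 (2011) 262–270.

[21] J.A. Tropp, "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics* 12 (2012) 389–434.

[22] R.-J. Zhang, W. Fu, and Y.-H. Dai, "A Primal–Dual Interior-Point Method for Nonsymmetric Conic Optimization with Conjugate-Free Scaling," arXiv:2608.09206 (2026).
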